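# Self-triggered stabilization under random packet loss: the exact low-rate exponent for generic linear plants and every bucket size

Claude

*Autonomous unpublished manuscript*

**Abstract.** A smart sensor sends single control updates to a zero-order hold. Its traffic obeys a token bucket, and each packet is lost independently with probability $p$, the outcome being acknowledged. With one input and one transmission every $M$ steps, the classical threshold for mean-square stabilization is $p=\prod_k|\lambda_k|^{-2M}$, where $|\lambda_1|\ge\dots\ge|\lambda_n|>1$ are the unstable poles. We determine what replaces this threshold when the controller may choose its sampling instants. For almost every noise-free, unconstrained linear plant, any number of inputs and every bucket depth $D$, the critical probability over all causal deterministic controllers is $\exp(-2M\mathcal E(D)+o(M))$ as $M\to\infty$. Here $\mathcal E(D)$ is the value of an explicit scheduling game, which we solve for every $D$ in the single-input case. The exponent then falls from $\sum_k\ln|\lambda_k|$ to $\max_k k\ln|\lambda_k|$, and a bucket of $1+n(n-1)/2$ packets attains the latter value. As $p\to0$, self-triggering can therefore divide the required bandwidth by a factor approaching $1+\frac12+\dots+\frac1n$, and generically by no more.

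## I. Introduction

Self-triggered control is meant to make better use of a scarce channel than periodic sampling does. Wildhagen, Pezzutto, Schenato and Allgöwer [1] studied it in a Networked Control System (NCS) with a token bucket, acknowledged packet loss and a zero-order hold (ZOH) that receives one control value per packet. They gave a min-max predictive controller for a bounded number of consecutive losses, under a sufficient matrix inequality, and named stochastic loss as a direction for further work. Their architecture raises a basic question. How much loss can any controller tolerate at a given bandwidth, and how much of this tolerance is due to self-triggering?

For periodic transmission to a single-input plant, the answer is given by the product of the unstable poles, the Mahler measure [2], [3]. Ishii [4] derived the threshold $\prod_k|\lambda_k|^{-2M}$ for period $M$. For several inputs and general periodic patterns, he obtained the necessary bound $|\lambda_1|^{-2M}$. The largest pole alone is decisive if packets carry state estimates to a receiver that runs a plant model [5], which a ZOH does not do. Schedules that react to losses have been designed for receivers with an estimator or decoder [6], [7]. In the related problem of intermittent Kalman filtering, nonuniform sampling removes obstructions caused by eigenvalue cycles [8]. To our knowledge, no matching limits were known for self-triggered transmission to a ZOH under random loss.

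In this paper, we find the exact exponent of the critical loss probability at low token rates, for almost every plant and every bucket depth. The Mahler measure turns out not to be a limit of the architecture. For one input and a sufficiently deep bucket, it is replaced by $\max_k|\lambda_k|^k$. The improvement needs both a bucket and feedback in the schedule: it disappears for depth one, and also for every schedule fixed in advance. The converse covers nonlinear and event-triggered controllers with arbitrary memory.

The proof has three steps. First, we transfer finite-horizon control problems to a non-archimedean field, an idea taken from tropical geometry [9]. Second, we show that over this field the control problem reduces to an inventory game for tokens. Third, we evaluate the game, using the classical base-stock argument [10] in the single-input case.

Section II describes the NCS, and Section III states the results. Section IV gives an example, and Section V concludes. The proofs are in the Appendix.

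*Notation:* $\mathbb N_{[a,b]}$ is the set of integers in $[a,b]$, and $r_+=\max\{r,0\}$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the maximum norm and $e_l$ for a unit vector. Subvectors are denoted by $z_{<j}$ and $z_{\ge j}$. For a multi-index $\gamma$, we put $\lambda^\gamma=\prod_j\lambda_j^{\gamma_j}$ and $\langle\gamma,v\rangle=\sum_j\gamma_jv_j$.

## II. Setup

### A. Plant

The plant is
$$x(t+1)=Ax(t)+Bu(t),\qquad x(t)\in\mathbb R^{n_x},\quad u(t)\in\mathbb R^m .$$
Let $\lambda_1,\dots,\lambda_n$, $n\ge1$, be the eigenvalues of modulus greater than one. They are ordered so that the numbers $a_j:=\ln|\lambda_j|$ satisfy $a_1\ge\dots\ge a_n>0$.

### B. Smart sensor and ZOH actuator

Put $t_0=0$. At integer instants $0<t_1<t_2<\cdots$, the sensor transmits updates $v(t_k)\in\mathbb R^m$. Let $\sigma_k=1$ if packet $k$ arrives and $\sigma_k=0$ otherwise. The actuator sets $u(t_k)=v(t_k)$ if $\sigma_k=1$, and keeps its previous value at all other times.

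A *controller* is any deterministic rule that selects $t_k$ and $v(t_k)$ from the initial condition, including $u(0)$, and the acknowledgments $\sigma_1,\dots,\sigma_{k-1}$. It may also stop transmitting. These data determine the past states, so state feedback and event triggering are included.

### C. Network: token bucket and random packet loss

The $\sigma_k$ are independent, with $\Pr(\sigma_k=0)=p$. The bucket gains one token per $M\ge1$ steps and has depth $D\ge1$. Every transmission costs one token. The stock after transmission $k$ must satisfy
$$s_k=\min\Big\{s_{k-1}+\frac{t_k-t_{k-1}}M,\;D\Big\}-1\ge0,\qquad s_0\in[0,D-1].\tag{1}$$
In terms of the parameters $g,c,b$ of [1], we have $M=c/g$ and $D=(b+g)/c$.

### D. Overall NCS

A controller is *stabilizing* if it respects (1) and there are $C>0$ and $\vartheta\in(0,1)$ such that, for all initial conditions and all $t$,
$$\mathbb E\big(|x(t)|^2+|u(t)|^2\big)\le C\vartheta^t\big(|x(0)|^2+|u(0)|^2\big).$$
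Let $p^*(M,D)$ be the supremum of the $p$ for which a stabilizing controller exists.

Suppose $A$ has simple eigenvalues. Let the rows of $T$ be left eigenvectors for $\lambda_1,\dots,\lambda_n$, chosen real for real eigenvalues and conjugate for conjugate ones. Put $\Lambda=\operatorname{diag}(\lambda_j)$, $G=TB$ and $z(t)=T(x(t+1)-x(t))$. Between transmissions $z(t)=\Lambda z(t-1)$, and
$$z(t_k)=\Lambda^{t_k-t_{k-1}}z(t_{k-1})+\sigma_kGy_k,\qquad y_k:=v(t_k)-u(t_k-1).\tag{2}$$

**Assumption 1.**

1. The eigenvalues of $A$ are simple, and none has modulus one.
2. Any $\min\{m,n\}$ rows of $G$ are linearly independent.
3. For every $\kappa\in\mathbb N$, every $\varepsilon>0$ and every finite subset $\mathcal C$ of the ring generated by $1$ and the entries of $G$, there is $c>0$ with the following property. Each nonzero polynomial $f=\sum f_\gamma X^\gamma$ with at most $\kappa$ terms and coefficients in $\mathcal C$ satisfies
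$$|f(\lambda)|\ge c\,e^{-\varepsilon\deg f}\max_{f_\gamma\ne0}|\lambda^\gamma|.$$

The third condition excludes exact and exponentially accurate resonances between the poles.

**Lemma 1.** For all $n_x$ and $m$, Lebesgue-almost every unstable plant $(A,B)$ satisfies Assumption 1.

The proof is in Appendix A.

## III. The Critical Loss Exponent

### A. The scheduling game

A scheduler plays against the channel. A *position* consists of a stage $j\in\mathbb N_{[1,n]}$ and a stock $s\in[0,D-1]$. In one move, the scheduler chooses a wait $d$, a new stock $s'$ and an index $i$ with
$$d\ge0,\qquad 0\le s'\le\min\{s+d,D\}-1,\qquad i\in\mathbb N_{[1,\min\{j,m\}]},\tag{3}$$
and pays $a_jd$. The channel answers in one of two ways:

- a *loss* leads to the position $(i,s')$;
- a *success* leads to $(j+m+1-i,\,s')$, or ends the play if this stage exceeds $n$.

At stage $j$, the $j-1$ fastest modes have been suppressed, so the state grows at rate $a_j$. The wait is the sampling interval in units of $M$. Of the $m$ degrees of freedom in an update, $i-1$ protect fast modes against a loss, and the others suppress further modes.

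Given $L\ge0$, the *score* is the total payment minus $L$ times the number of losses. We call $L$ *winning* if the scheduler has a strategy from $(1,0)$ that keeps the score bounded above, uniformly over all plays. Define
$$\mathcal E(D):=\inf\{L\ge0: L\text{ is winning}\}.$$
This number depends only on $a_1,\dots,a_n$, $m$ and $D$, and it is nonincreasing in $D$.

The associated value iteration starts from $W^0_j=0$ for $j\le n$ and reads
$$W_j^{N+1}(s)=\Big(\min_{(3)}\big[a_jd+\max\{W_i^N(s')-L,\;W^N_{j+m+1-i}(s')\}\big]\Big)_+,\tag{4}$$
with $W^N_j=-\infty$ for $j>n$. Let $W_j=\sup_NW_j^N$.

**Lemma 2.**

1. $L$ is winning if and only if $W_1(0)<\infty$. In that case, the $W_j$, $j\le n$, are finite, continuous and nonincreasing in $j$ and $s$. They are a fixed point of (4), and any choice of minimizers is a winning strategy.
2. $\mathcal E(D)\ge a_1$, with equality if $n\le m$.
3. If $a_1\le L<\mathcal E(D)$, then $W_n(D-1)=\infty$.

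The proof is in Appendix B. By the last statement, the channel then wins even from the position most favorable to the scheduler.

### B. Guarantees and limits

Our main result identifies the value of the game with the limit of the NCS.

**Theorem 1.** Let Assumption 1 hold and fix $D\ge1$.

1. If $L>\mathcal E(D)$, then for all sufficiently large $M$ and all $p\le e^{-2ML}$ there is a stabilizing controller. Its sampling intervals depend only on the acknowledgments and are at most $DM+1$. Given the acknowledgments, its updates are linear in $(x(0),u(0))$.
2. If $0\le L<\mathcal E(D)$, then for all sufficiently large $M$ and all $p\ge e^{-2ML}$, every controller respecting (1) has $\sup_t\mathbb E|x(t)|^2=\infty$ whenever $z_1(0)\neq0$.

In particular,
$$\lim_{M\to\infty}\frac{-\ln p^*(M,D)}{2M}=\mathcal E(D).$$

The proof is in Appendices C and D. The next theorem, proved in Appendix E, evaluates the exponent.

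**Theorem 2.** Let $a_1\ge\dots\ge a_n>0$.

1. For every $m$,
$$\mathcal E(1)=\max\Big\{a_1,\ \frac1m\sum_{k=1}^na_k\Big\}.$$
2. For every $m$ and $D$,
$$\mathcal E(D)\ge\mathcal E_\infty:=\max_{1\le k\le n}a_k\max\{1,k/m\},$$
and $\mathcal E(D)=\mathcal E_\infty+O(1/D)$ as $D\to\infty$.
3. For $m=1$ and every $D$,
$$\mathcal E(D)=\min_{0\le S_1\le\dots\le S_n\le D-1}\ \max_{1\le k\le n}F_k(S),\tag{5}$$
where
$$F_k(S):=ka_k+\sum_{j<k}(a_j-a_{j+1})(j+S_j-S_k)_+ .$$
In particular, $\mathcal E(D)=\max_kka_k$ if $D\ge1+n(n-1)/2$. For $a_k=a_1/k$, no smaller depth suffices.

Formula (5) can be written as a linear program of size $O(n^2)$. Its solution gives a simple scheduling rule: before the $j$-th packet after a loss, wait until $S_j$ tokens will remain once it is sent.

**Corollary 1.** Let Assumption 1 hold and fix $D$. As $p\to0$, the infimum of the token rates $1/M$ that permit stabilization is
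$$\frac{2\mathcal E(D)+o(1)}{\ln(1/p)}.$$
For any $D$ and $p\in(0,1)$, a transmission schedule fixed in advance requires a rate of at least $2\mathcal E(1)/\ln(1/p)$. Moreover,
$$\frac{\mathcal E(1)}{\mathcal E(D)}\le1+\sum_{k=m+1}^n\frac1k .$$
For given $n$ and $m$, the right side is the supremum over all depths and all plants satisfying Assumption 1.

The proof is in Appendix F.

*Remark 1:* Some non-resonance condition is necessary. For $A=\operatorname{diag}(\rho,-\rho)$, $\rho>1$, and $B=[1\ 1]^\top$, Theorem 2 gives $\mathcal E(D)=2\ln\rho$. Here each time step exchanges $z_1+z_2$ with $z_1-z_2$ and multiplies both by $\rho$. A packet can cancel the sum without changing the difference. Hence two successes an odd time apart give $z=0$, and lost packets can be retried after even intervals. With all intervals in $[M,M+2)$, a long block of such attempts contracts $z$ in mean square if $p\rho^{2M+4}<1$. Step 3 of Appendix D then yields a stabilizing controller, so this plant attains the exponent $\ln\rho$.

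## IV. Example

Let $m=1$ and $(a_1,a_2,a_3)=\bar a\,(3,2,1)$. In (5) we may take $S_1=0$ and $S_3=D-1$. Then
$$F_1=3\bar a,\qquad F_2=\bar a\big(4+(1-S_2)_+\big),\qquad F_3=\bar a\big(3+(1-S_3)_++(2+S_2-S_3)_+\big).$$
Minimizing over $S_2$ gives the following values.

| Depth $D$ | Optimal $S_2$ | $\mathcal E(D)/\bar a$ |
|---|---|---|
| $[1,3/2]$ | $0$ | $8-2D$ |
| $[3/2,2]$ | $D-3/2$ | $13/2-D$ |
| $[2,3]$ | $(D-1)/2$ | $(11-D)/2$ |
| $[3,\infty)$ | $1$ | $4$ |

Relative to periodic transmission, a bucket of two packets lowers the exponent by one quarter, and a bucket of three lowers it by one third. Since (5) is continuous in $a$, these are approximately the bandwidth savings as $p\to0$ for almost every plant with nearby growth rates.

The saving comes from when the waiting is done. After a loss, a periodic controller waits a full period while the fastest mode grows. The self-triggered controller spends a saved token at once, suppresses that mode, and recovers the token while the growth is slower.

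## V. Summary and outlook

For generic noise-free, unconstrained linear plants under independent acknowledged losses, we have determined the leading-order trade-off between token rate, bucket depth and loss probability at low rates. It is the value of a scheduling game, and for a single input it is the solution of a small linear program.

We have not determined $p^*(M,D)$ at finite $M$. For several inputs and intermediate depths, we characterize the exponent by (4) but have no closed form. Resonant plants, correlated losses and hard constraints also remain open.

## References

[1] S. Wildhagen, M. Pezzutto, L. Schenato and F. Allgöwer, "Self-triggered MPC robust to bounded packet loss via a min-max approach: extended version," arXiv:2204.00339, 2022.

[2] N. Elia, "Remote stabilization over fading channels," *Systems & Control Letters*, vol. 54, 2005.

[3] L. Schenato, B. Sinopoli, M. Franceschetti, K. Poolla and S. S. Sastry, "Foundations of control and estimation over lossy networks," *Proceedings of the IEEE*, vol. 95, 2007.

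[4] H. Ishii, "Stabilization under shared communication with message losses and its limitations," arXiv:0806.3609, 2008.

[5] V. Gupta, B. Hassibi and R. M. Murray, "Optimal LQG control across packet-dropping links," *Systems & Control Letters*, vol. 56, 2007.

[6] P. Tallapragada, M. Franceschetti and J. Cortés, "Event-triggered second-moment stabilization of linear systems under packet drops," arXiv:1609.02963, 2016.

[7] L. Xu, Y. Mo and L. Xie, "Mean square stabilization of vector LTI systems over power constrained lossy channels," arXiv:1510.08999, 2015.

[8] S. Y. Park and A. Sahai, "Intermittent Kalman filtering: eigenvalue cycles and nonuniform sampling," arXiv:1308.6107, 2013.

[9] D. Maclagan and B. Sturmfels, *Introduction to Tropical Geometry*. American Mathematical Society, 2015.

[10] R. Bellman, I. Glicksberg and O. Gross, "On the optimal inventory equation," *Management Science*, vol. 2, 1955.

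[11] A. Carbery, M. Christ and J. Wright, "Multidimensional van der Corput and sublevel set estimates," *Journal of the American Mathematical Society*, vol. 12, 1999.

## Appendix

### A. Proof of Lemma 1

Condition 1 holds on an open set of full measure. Locally on this set, $T$ can be chosen analytically. The map $(A,B)\mapsto(\lambda,G)$ is then a submersion into the real space of pairs with a given conjugation pattern $j\mapsto\bar j$, so preimages of null sets are null. A nonzero complex polynomial vanishes only on a null subset of that real space, which gives condition 2.

By Fubini's theorem, it remains to prove condition 3 for fixed $G$ and almost every $\lambda$. By countability, we may also fix $\kappa$, $\mathcal C$ and $\varepsilon$. Write $\lambda_j=\lambda_j^0e^{\theta_j}$, with $\theta$ in a ball of the real space $V=\{\theta\in\mathbb C^n:\theta_{\bar j}=\overline{\theta_j}\}$. Consider polynomials $f$ of degree $q\ge2$. Below, $C$ denotes constants independent of $q$, which may change from line to line. There are at most $q^C$ such polynomials.

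Put $Q=4q+1$. Define $v\in V$ by $v_j=Q^j$ if $j=\bar j$, and $v_j=Q^j+\mathrm iQ^{\bar j}$ if $j<\bar j$. The Gaussian integers $\langle\gamma,v\rangle$ are then distinct for multi-indices of degree at most $q$, and have modulus at most $\Omega=q^C$. Along a line $\theta+tv$, the polynomial becomes
$$\varphi(t)=\sum_lb_le^{\omega_lt},\qquad |\omega_l|\le\Omega,\qquad |\omega_l-\omega_{l'}|\ge1\quad(l\ne l'),$$
with at most $\kappa$ terms. Let $\mu(t)=\max_l|b_le^{\omega_lt}|$. Applying $\prod_{l'\ne l}(d/dt-\omega_{l'})$ isolates term $l$. This gives the first of the bounds
$$(1+\Omega)^{-\kappa}\mu\le\max_{r<\kappa}|\varphi^{(r)}|,\qquad\max_{r\le\kappa}|\varphi^{(r)}|\le\kappa\Omega^\kappa\mu,$$
and the second is immediate. Consequently, on every interval of length $q^{-C}$, the function $\mu$ varies by a factor of at most two. Moreover, the real or imaginary part of one derivative $\varphi^{(r)}$, $r<\kappa$, has modulus at least $q^{-C}\mu$ throughout that interval.

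We use the classical sublevel estimate (see [11]): if a real function $h$ satisfies $|h^{(r)}|\ge1$ on an interval, $r\ge1$, then $\{|h|\le\eta\}$ has measure at most $C_r\eta^{1/r}$ there. For large $q$, the set $\{|\varphi|\le e^{-\varepsilon q}\mu\}$ therefore has measure at most $q^Ce^{-\varepsilon q/\kappa}$ in each interval. It is empty if $r=0$.

Summing over intervals and integrating over parallel lines gives a bound of the same form in the ball. These bounds are summable over all $f$ and $q$. By the Borel–Cantelli lemma, almost every $\lambda$ is exceptional for only finitely many $f$. Almost every $\lambda$ is also a zero of no $f$, so the constant $c$ absorbs the exceptions. ∎

### B. Proof of Lemma 2

By induction, $W_j^N(s)$ is the largest score that the channel can force at some position within $N$ moves from $(j,s)$. It is nondecreasing in $N$. It is nonincreasing in $j$ and $s$, since every move remains available when these increase. It is $a_1$-Lipschitz in $s$, since missing stock can be replaced by waiting.

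A winning strategy bounds $W_1^N(0)$. Conversely, if $W_1(0)<\infty$, the $W_j^N$ converge uniformly to a fixed point of (4). Under minimizing moves, the score plus $W_j(s)$ never increases, and $W_j\ge0$. This proves 1.

If every packet is lost, the score after $N$ moves from $(1,0)$ is at least $N(a_1-L)$. Hence $\mathcal E(D)\ge a_1$. For $L\ge a_1$, the move $d=1$, $s'=0$ gives
$$W_1^{N+1}(0)\le\max\{W_1^N(0),\ a_1+W_{m+1}(0)\}.\tag{6}$$
If $n\le m$, the second term is $-\infty$, and 2 follows.

If $n>m$, the loss term in (4) gives $W_n^{N+1}(D-1)\ge W_{m+1}^N(D-1)-L$. Thus $W_n(D-1)<\infty$ implies $W_{m+1}(0)<\infty$, by the Lipschitz bound. Then $L$ is winning by (6), which proves 3. ∎

### C. A non-archimedean model

Choose $\alpha_1>\dots>\alpha_n>0$ close to $a$. On the field $\mathbb K=\mathbb C(X_1,\dots,X_n)$, use the Gauss absolute value
$$\Big|\sum f_\gamma X^\gamma\Big|_*=\max_{f_\gamma\ne0}e^{\langle\gamma,\alpha\rangle},$$
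extended multiplicatively to quotients. It satisfies $|f+g|_*\le\max\{|f|_*,|g|_*\}$, with equality if $|f|_*\ne|g|_*$. Nonzero constants have absolute value one. Hence constant matrices do not increase the maximum norm, and invertible ones preserve it. Over $\mathbb K$, we consider (2) with $\Lambda=\operatorname{diag}(X_j)$ and the same $G$.

A *timing tree* is a finite rooted tree in which every inner node carries an integer gap $\Delta\ge1$. An inner node with state $z$ normally has a control $y$ and two children, with states
$$z^-=\Lambda^\Delta z\quad\text{(loss)},\qquad z^+=z^-+Gy\quad\text{(success)}.$$
Alternatively, it has a single child with state $\Lambda^\Delta z$, which represents waiting without transmitting. Let $\ell(\nu)$ count the losses on the path to node $\nu$. Let $\mathcal V$ be a set of nodes, and let $\mathcal Z$ be one of the sets $\{e_l\}$ or $\{z:z_l=1\}$. For $\mathbb F\in\{\mathbb C,\mathbb K\}$, define
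$$J_{\mathbb F}=\inf\ \max_{\nu\in\mathcal V}e^{-ML\ell(\nu)}\|z_\nu\|,$$
where the infimum is over all controls in $\mathbb F^m$ and all root states in $\mathcal Z$.

**Lemma 3.** Let Assumption 1 hold and fix $N$ and $\Gamma$. If $\alpha$ is close enough to $a$ and $M$ is large enough, then
$$e^{-M}J_{\mathbb K}\le J_{\mathbb C}\le e^MJ_{\mathbb K}$$
for all timing trees of depth at most $N$ with gaps at most $\Gamma M$, and all $\mathcal V$, $\mathcal Z$ and $L$.

*Proof.* Stack the states as $f+F\xi$, where $\xi$ collects the free variables, and let $w_r>0$ be the weight of row $r$. The size of $[f\ F]$ is bounded independently of $M$. Each entry is a monomial times $0$, $1$ or an entry of $G$. Thus every minor $h$ has degree $O(M)$, boundedly many terms, and coefficients in a fixed finite set. Assumption 1.3 with small $\varepsilon$, together with the triangle inequality, gives
$$e^{-M/3}|h|_*\le|h(\lambda)|\le e^{M/3}|h|_*\tag{7}$$
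for $\alpha$ close to $a$ and large $M$. In particular, the same minors vanish over both fields. After deleting columns, $F$ therefore has full column rank $\varrho$ over both.

For a matrix $H$, let $\mu(H)$ be the maximum of $|\det H_I|\prod_{r\in I}w_r$ over row sets $I$ that make $H_I$ square. Set $\mu(H)=0$ if there are none. Over either field,
$$\frac{\mu([f\ F])}{(\varrho+1)\mu(F)}\le J_{\mathbb F}\le\frac{\mu([f\ F])}{\mu(F)}.$$
For the left inequality, expand $\det[f\ F]_I=\det[f+F\xi\ \ F]_I$ along the first column. For the right one, take $I$ attaining $\mu(F)$ and choose $\xi$ with $(f+F\xi)_I=0$. Then $|(f+F\xi)_r|\,|\det F_I|=|\det[f\ F]_{I\cup\{r\}}|$ for $r\notin I$. The claim now follows from (7). ∎

The next two lemmas hold over $\mathbb K$. We say that $z\neq0$ has *stage at most $j$* if $|z_l|_*=\|z\|$ for some $l\le j$.

**Lemma 4.** Let $z$ have stage at most $j\le n$. For all $\Delta\ge1$ and $y$, we have $\|z^-\|\ge e^{\alpha_j\Delta}\|z\|$, and one of the following holds.

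- (I) $\|z^+\|\ge\|z^-\|$, and $z^+$ has stage at most $j$.
- (II) For some $i\le\min\{j,m\}$, the state $z^-$ has stage at most $i$. Moreover, if $j':=j+m+1-i\le n$, then $\|z^+\|\ge\|z^-\|$ and $z^+$ has stage at most $j'$.

*Proof.* The growth bound is immediate. Since the $\alpha_l$ are strictly decreasing, $|z^-_l|_*<\|z^-\|$ for $l>j$. Let $i\le j$ be the first index with $|z_i^-|_*=\|z^-\|$.

If $i>m$, put $I=\mathbb N_{[1,m]}$. If $i\le m$, we may assume $j'\le n$, and we put $I=\mathbb N_{[1,i-1]}\cup\mathbb N_{[j+1,j']}$. In both cases $I$ has $m$ elements, and $|z^-_l|_*<\|z^-\|$ for $l\in I$.

If $\|y\|<\|z^-\|$, then $|z_i^+|_*=\|z^+\|=\|z^-\|$. Otherwise, invertibility of $G_I$ gives $l\in I$ with $|(Gy)_l|_*=\|y\|$. Then $|z_l^+|_*=\|z^+\|=\|y\|\ge\|z^-\|$. This yields (I) if $i>m$, and (II) if $i\le m$. ∎

A subspace of $\mathbb K^n$ has *type $j$* if it is of the form $\{z:z_{<j}=Rz_{\ge j}\}$, where all entries of $R$ have absolute value less than one. Type $1$ is $\mathbb K^n$, and type $n+1$ is $\{0\}$.

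**Lemma 5.** Let $j\le n$, $i\le\min\{j,m\}$, $j'=\min\{j+m+1-i,\,n+1\}$ and $\Delta\ge1$. Let $Y^-$ have type $i$ and $Y^+$ type $j'$. Then there is a subspace $Y$ of type $j$ such that each $z\in Y$ admits a control with
$$z^\pm\in Y^\pm,\qquad\|z^\pm\|\le e^{\alpha_j\Delta}\|z\|.$$

*Proof.* Write $\zeta=z^-$ and regard $\xi=(\zeta_{<j},y)$ as unknown. The conditions $\zeta\in Y^-$ and $\zeta+Gy\in Y^+$ read
$$(H_0+H_1)\xi=H_2\zeta_{\ge j}.$$
The entries of $H_1$ have absolute value less than one, and those of $H_2$ at most one. The matrix $H_0$ is constant:
$$H_0\xi=\big(\zeta_{<i},\ ((\zeta_{<j},0)+Gy)_{<j'}\big).$$
It is onto. Indeed, its first block prescribes $\zeta_{<i}$. The rows $l<i$ and $j\le l<j'$ of the second block number at most $m$, so they can be solved for $y$ by Assumption 1.2. The rows $i\le l<j$ can then be solved for $\zeta_l$.

Let $H_0^\dagger$ be a constant right inverse. The matrix $I+H_1H_0^\dagger$ has determinant of absolute value one, so its inverse has entries of absolute value at most one. Hence
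$$\xi=H_0^\dagger(I+H_1H_0^\dagger)^{-1}H_2\zeta_{\ge j}$$
is a solution with $\|\xi\|\le\|\zeta_{\ge j}\|$. In particular, $\zeta_{<j}=\tilde R\zeta_{\ge j}$ with $|\tilde R_{lk}|_*\le1$.

Define $Y$ by $R_{lk}=\tilde R_{lk}(X_k/X_l)^\Delta$ for $l<j\le k$. It has type $j$, and for $z\in Y$ we obtain $\|z^\pm\|\le\|\zeta_{\ge j}\|\le e^{\alpha_j\Delta}\|z\|$. ∎

### D. Proof of Theorem 1

**Achievability.**

*Step 1: a tree that contracts over $\mathbb K$.* Take a winning $L'<L$ and a minimizing strategy for it. Its waits satisfy $d\le D$. Every success raises the stage, so any $n$ consecutive moves of an unfinished play contain a loss. Hence there is $N$ such that every play still running after $N$ moves has score at most $-4$ with respect to $L$.

Unfold the strategy into a timing tree of depth $N$ with gaps $\Delta=\lfloor Md\rfloor+1$. The stock in (1) is always at least the stock in the game, so the tree is admissible from any initial stock.

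Assign $\{0\}$ to each leaf where the play has ended, and $\{z:z_{<j}=0\}$ to each leaf at stage $j\le n$. Apply Lemma 5 backwards. The root receives a subspace of type $1$, which is all of $\mathbb K^n$. Thus every root state $z$ admits controls for which each leaf state is zero or satisfies
$$e^{-ML\ell(\nu)}\|z_\nu\|\le\exp\big(-4M+NDM\|\alpha-a\|+N\alpha_1\big)\|z\|\le e^{-3M}\|z\|.$$
The last inequality holds for $\alpha$ close to $a$ and large $M$.

*Step 2: a block that contracts in mean square.* Apply Lemma 3 with $\mathcal V$ the set of leaves and $\mathcal Z=\{e_l\}$, for each $l$. Superposition gives complex controls, linear in $z$, with
$$e^{-ML\ell(\nu)}\|z_\nu\|\le ne^{-M}\|z\|$$
at all leaves.

The isometry $(\iota z)_j=\overline{z_{\bar j}}$ fixes the states of the real plant, commutes with $\Lambda$, and maps $Gy$ to $G\bar y$. Taking real parts of the controls therefore replaces $z_\nu$ by $(z_\nu+\iota z_\nu)/2$, which preserves the bound.

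A leaf has probability at most $p^{\ell(\nu)}\le e^{-2ML\ell(\nu)}$. For large $M$, one pass through the tree, which we call a *block*, thus gives
$$\mathbb E\|z_{\rm end}\|^2\le2^Nn^2e^{-2M}\|z\|^2\le\tfrac14\|z\|^2 .$$

*Step 3: the held input.* It remains to bring $u$ to zero. Put $h=\lceil M\rceil$ and
$$\chi(\xi)=\prod_j(\xi-\lambda_j^h)=\sum_{k=0}^nc_k\xi^{n-k}.$$
The $c_k$ are real, and $\chi(1)\ne0$.

We operate in cycles. A cycle starting with state $z$ and held input $w$ first sends $n+1$ packets at intervals $h$, with increments
$$y_k=-\frac{\eta\,c_k}{(1-p)\chi(1)}\,w,\qquad k=0,\dots,n,$$
where $0<\eta\le1$. The result is
$$z'=\Lambda^{(n+1)h}z+\eta\,\Xi w,\qquad w'=w+\eta\,\Theta w.$$
Here $\mathbb E\Theta=-I$, and $\mathbb E\Xi=0$ because $\chi(\Lambda^h)=0$.

The cycle continues with a fixed number of blocks. They give $\hat z=\Phi z'$ and $\hat w=w'+\Psi z'$. The random real-linear maps $(\Phi,\Psi)$ are independent of $(\Xi,\Theta)$. All four maps take finitely many values and do not depend on $\eta$.

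Put $\Phi_0=\Phi\Lambda^{(n+1)h}$ and $\Psi_0=\Psi\Lambda^{(n+1)h}$. Use enough blocks that $\mathbb E\|\Phi_0z\|^2\le\|z\|^2/4$ for all $z$. Define
$$H=(\mathbb E\Psi_0)(I-\mathbb E\Phi_0)^{-1},\qquad r=w+Hz,\qquad\hat r=\hat w+H\hat z.$$
Then $\mathbb E\hat r=r-\eta w$ and $|\hat r-r|=O(\|z\|+\eta|r|)$. Consequently, with $C$ independent of $\eta$,
$$\mathbb E|\hat r|^2\le(1-\eta+C\eta^2)|r|^2+C\|z\|^2,$$
$$\mathbb E\|\hat z\|^2\le\tfrac12\|z\|^2+C\eta^2\big(|r|^2+\|z\|^2\big).$$
For small $\eta$, the expectation of $|r|^2+4C\|z\|^2$ contracts by a fixed factor in every cycle.

Cycles have bounded duration and bounded amplification, so $(z,u)$ decays exponentially in mean square. The same holds for $Tx=(\Lambda-I)^{-1}(z-Gu)$ and for the stable modes, which are driven by $u$. This proves statement 1.

**Converse.**

At most $t/M+D$ packets are sent up to time $t$. The event that all of them are lost shows that
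$$\mathbb E|z_1(t)|^2\ge p^{t/M+D}e^{2a_1t}|z_1(0)|^2.\tag{8}$$
This is unbounded if $p>e^{-2Ma_1}$. Since $z(t)=T(x(t+1)-x(t))$, unboundedness of $z$ in mean square implies that of $x$. We may therefore assume $p\le e^{-2Ma_1}$. Then $L\ge a_1$, and $p\le1/2$ for large $M$.

*Step 1: a strategy for the channel.* By Lemma 2, there is $N_0$ such that the channel can force a score of at least $a_1+4$ within $N_0$ moves from $(n,D-1)$, without ending the play. If the initial stock is $D$, it can still force a score of $4$, by treating the first wait as one unit longer.

Now also allow *idle moves*, in which the scheduler waits, pays and spends a token, while the stage is unchanged and no loss is counted. The channel applies its strategy after adding the idle waits to the next regular move, which still satisfies (3). Choose $N$ and $\Gamma$ with
$$a_n(N-D)-LN_0\ge4,\qquad a_n\Gamma-LN_0\ge4.$$
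Any $N$ moves require a total wait of at least $N-D$, and the strategy uses at most $N_0$ losses. Hence the score reaches $4$ within $N$ moves of either kind. A single wait of length at least $\Gamma$ also brings it to $4$.

*Step 2: every admissible tree expands.* Fix a controller, an initial condition, and a history up to and including time $\tau$ with $z(\tau)\ne0$. The subsequent transmissions form a timing tree, whose first gap is measured from $\tau$. Cut this tree at depth $N$. Wherever a gap exceeds $\lceil\Gamma M\rceil$, end the branch by waiting $\lceil\Gamma M\rceil$ steps without transmitting. With $d=\Delta/M$ and initial stock $D$, every branch respects the stock constraints in (3). Let $\mathcal V$ contain all nodes except the root.

Over $\mathbb K$, take arbitrary controls and a nonzero root state $z$, which has stage at most $n$. Descend the tree using Lemma 4. In case (I), let the packet through and record an idle move. In case (II), record a regular move with index $i$ and follow the channel's strategy.

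Along this path, the stage of the state is at most the stage $j$ of the game, and each gap multiplies the norm by at least $e^{\alpha_j\Delta}$. By Step 1, we reach $\nu\in\mathcal V$ with
$$e^{-ML\ell(\nu)}\|z_\nu\|\ge\exp\big(4M-N(\Gamma+1)M\|\alpha-a\|\big)\|z\|\ge e^{3M}\|z\|,$$
provided that $\alpha$ is close to $a$. Lemma 3, with $\Gamma+1$ in place of $\Gamma$, gives $J_{\mathbb C}\ge e^{2M}$ for each $\mathcal Z=\{z:z_l=1\}$. The required size of $M$ depends on neither the controller nor the history.

*Step 3: iteration.* Divide $z(\tau)$ and the actual controls by the largest coordinate of $z(\tau)$. Step 2 gives a node $\nu\in\mathcal V$ with
$$\|z_\nu\|\ge e^{2M+ML\ell(\nu)}\|z(\tau)\|.$$
Its conditional probability is at least $2^{-N}e^{-2ML\ell(\nu)}$. Thus the history can be extended so that its probability times $\|z\|^2$ grows by a factor of at least $2^{-N}e^{4M}$, which exceeds $2$ for large $M$. Repeating this from time zero gives deterministic times $\tau_k$ with $\mathbb E\|z(\tau_k)\|^2\ge2^k\|z(0)\|^2$. This proves statement 2. ∎

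### E. Proof of Theorem 2

If $n\le m$, all formulas reduce to $a_1$, in agreement with Lemma 2. Assume $n>m$.

**Statement 1.** For $D=1$, the stock is zero and $d=1$ is optimal. For a nonincreasing vector $w\in\mathbb R^n$, let $\tilde w$ be the nonincreasing rearrangement of
$$w_1-L,\dots,w_m-L,\ w_{m+1},\dots,w_n.$$
Put $w_l=-\infty$ for $l>n$. For every admissible $i$,
$$\max\{w_i-L,\ w_{j+m+1-i}\}\ge\tilde w_j,\tag{9}$$
because at most $(i-1)+(j-i)$ entries of the list exceed the left side.

Conversely, for some $i\le\min\{j,m+1\}$, the $j-1$ largest entries consist of the first $i-1$ shifted entries and the first $j-i$ unshifted ones. If $i\le m$, equality holds in (9). If $i=m+1$, then $\tilde w_j=w_j$.

If $L$ is winning, (4) and (9) give $W_j\ge a_j+\tilde W_j$. Summing over $j$ yields $mL\ge\sum_ja_j$. With Lemma 2, this proves the lower bound.

Now let $L>\max\{a_1,\frac1m\sum_ja_j\}$. Define $w^0=0$ and $w^{N+1}=(a+\tilde w^N)_+$, a sequence that is nondecreasing in $N$. Put $y^N=(\tilde w^N)_+$, and let $q$ be $a$ with $L$ subtracted from its first $m$ entries. Then $|y^{N+1}|\le|y^N+q|$.

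All partial sums of $q$ are at most some $-\delta<0$. Summation by parts gives $\langle y^N,q\rangle\le-\delta y_1^N$, and hence
$$|y^{N+1}|^2\le|y^N|^2-2\delta|y^N|/\sqrt n+|q|^2.$$
So $y^N$ is bounded, and $w^N$ converges to a finite $w\ge0$ with $w_j\ge a_j+\tilde w_j$. In particular $\tilde w_j\ne w_j$, so equality is attained in (9) for every $j$. Induction in (4) gives $W^N\le w$, and $L$ is winning.

**Statement 2, lower bound.** For $k\le m$, use $\mathcal E(D)\ge a_1$. For $k>m$, let the channel drop a packet exactly when a success would take the stage above $k$. The stage then stays at most $k$.

A success raises the stage by at most $m$, and a loss leads from $j$ to $i\le j+m-k$. After $N$ moves with $\ell$ losses, we thus have $mN-k\ell\ge0$. The total wait is at least $N$, so the score is at least $N(a_k-Lm/k)$. Every winning $L$ therefore satisfies $L\ge ka_k/m$.

**Statement 2, upper bound.** Let $K=\lfloor(D-1)/(n-m)\rfloor>4n/m$ and $S_j=K(j-m)_+$. At position $(j,s)$, choose
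$$s'=\max\{s-1,S_j\},\qquad d=1+s'-s,\qquad i=\max\{1,\,j+m-k\},$$
where $k=m+\lceil s'/K\rceil$ is called the *level* of the move. We have $\max\{j,m\}\le k\le n$, so the move is admissible.

For integers $s\ge0$, put
$$\pi(s)=\frac{m\mathcal E_\infty}{m+\lceil s/K\rceil},\qquad\psi(s)=\sum_{l=1}^s\pi(l).$$
The function $\pi$ is nonincreasing, and $a_j\le\pi(S_j)$. Either $d=0$ and $s'=s-1$, or $s'=S_j\ge s$. In both cases,
$$a_jd\le\pi(s')+\psi(s')-\psi(s).$$
Up to a bounded total error, a move of level $k$ therefore costs at most $m\mathcal E_\infty/k$.

Consider a maximal run of $r$ consecutive moves of level $k$. Its stages are at most $k$. A success leads to stage $\min\{j+m,k+1\}$, which equals $j+m$ unless the run ends. A loss leads to a stage of at least $j+m-k$. If the run contains $\ell$ losses, it follows that $m(r-1)-k\ell\le k$, so $\ell\ge mr/k-2$.

A run of level $k>m$ begins with $s'=S_k$. Hence the level can fall only by one, and only after a run of at least $K$ moves. Among $N$ moves there are therefore at most $2N/K+n$ runs. For $L\ge\mathcal E_\infty$, the score is at most
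$$N\Big(\frac{4L}K-\frac mn(L-\mathcal E_\infty)\Big)+O(1).$$
Thus $L=\mathcal E_\infty/(1-4n/(mK))$ is winning.

**Statement 3.** For $m=1$, a play consists of *rounds*. A round of length $k$ passes through the stages $1,\dots,k$ and ends with a loss. Put $a_{n+1}=0$ and $\delta_j=a_j-a_{j+1}\ge0$. The total payment is $\sum_j\delta_jQ_j$, where $Q_j$ is the total wait at stages at most $j$. Also,
$$F_k(S)=\sum_{j<k}\delta_j(j+S_j-S_k)_++\sum_{j\ge k}\delta_jk.\tag{10}$$
For $S\in[0,D-1]^n$, the *base-stock rule* chooses $s'=\max\{s-1,S_j\}$ and $d=1+s'-s$.

*Upper bound.* Use this rule with nondecreasing $S$, and fix $j$. A maximal stretch of moves at stages at most $j$ consists of complete rounds of length at most $j$, of total length $r$ say, followed by at most $j$ further moves.

Unless it is the first stretch, it follows a round of some length $k>j$, and so starts with stock at least $S_k$. Just after its last move with a positive wait, the stock is at most $S_j$. Its total wait is therefore at most
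$$r+(j+S_j-S_k)_+ .$$
For the first stretch, the bound is $r+n+D$.

Charge each short round its length, and charge the second term to the preceding long round. Weight these charges by $\delta_j$ and sum over $j$. By (10), a round of length $k$ is charged at most $F_k(S)$, and only a bounded amount remains uncharged. Each completed round contains one loss, so $\max_kF_k(S)$ is winning.

*Lower bound.* Let $L$ be winning. For $m=1$, recursion (4) preserves convexity in $s$. Hence $U_j=\max\{W_1-L,W_{j+1}\}$ is convex, continuous and nonincreasing. Let $S_j$ minimize $a_js'+U_j(s')$ on $[0,D-1]$. By monotonicity, we may impose $s'=s+d-1$ in (4). By convexity, the base-stock rule for $S$ is then a minimizer, so it keeps the score bounded.

Put $h_j=\max_{l\le j}(l+S_l)$ and $\tilde S_j=h_j-j\in[0,D-1]$. In a round starting with stock $s$, the total wait in the first $j$ moves is $(h_j-s)_+$, and the remaining stock is $\max\{s,h_j\}-j$. Let the channel give every round length $k$. Every round after the first starts with stock $\tilde S_k$ and costs exactly $F_k(\tilde S)$. Therefore $F_k(\tilde S)\le L$ for all $k$.

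Finally, put $\hat S_k=\min_{l\ge k}\tilde S_l$, which is nondecreasing in $k$. Suppose the minimum for $k$ is attained at $k'\ge k$. We compare the coefficients of $\delta_j$ in $F_k(\hat S)$ and $F_{k'}(\tilde S)$:

- for $j<k$, we have $\hat S_j-\hat S_k\le\tilde S_j-\tilde S_{k'}$;
- for $k\le j<k'$, we have $k\le j+\tilde S_j-\tilde S_{k'}$;
- for $j\ge k'$, we have $k\le k'$.

Thus $F_k(\hat S)\le F_{k'}(\tilde S)\le L$, which proves (5).

The choice $S_k=k(k-1)/2$ makes all positive parts vanish, so $D\ge1+n(n-1)/2$ gives $\mathcal E(D)=\max_kka_k$. If $a_k=a_1/k$, attaining this value requires $S_k-S_{k-1}\ge k-1$ for every $k\ge2$. This forces $D-1\ge n(n-1)/2$. ∎

### F. Proof of Corollary 1

The first claim is Theorem 1 solved for $M$.

For a fixed schedule, (8) requires $p\le e^{-2Ma_1}$. If $n>m$, we add a standard determinant argument. Even with complex controls, the minimum of $\mathbb E|z(t)|^2$ is a Hermitian form $z(0)^*P_tz(0)$. It is computed backwards from the identity. A step without a transmission maps $P$ to $\Lambda^*P\Lambda$, and a step with one maps it to
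$$\Lambda^*\big(P-(1-p)PG(G^*PG)^{-1}G^*P\big)\Lambda .$$
The matrix in parentheses has determinant $p^m\det P$. Hence
$$\det P_t\ge p^{m(t/M+D)}e^{2t\sum_ka_k}.$$
The states of the real plant span $\mathbb C^n$, so stabilization requires $P_t$ to be bounded. By Theorem 2, the two conditions together give $p\le e^{-2M\mathcal E(1)}$.

Finally, $a_k\le\mathcal E_\infty\min\{1,m/k\}$ and $\mathcal E(D)\ge\mathcal E_\infty$, which gives the bound on the ratio. For $a_k$ proportional to $\min\{1,m/k\}$, the ratio $\mathcal E(1)/\mathcal E_\infty$ equals that bound. This ratio is continuous in $a$, plants satisfying Assumption 1 are dense by Lemma 1, and $\mathcal E(D)\to\mathcal E_\infty$. The bound is therefore the supremum. ∎
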